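# Strict $L_\infty$ Regression Without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Given weighted data at $n$ points and a closed set $K$ of admissible functions, a strict $L_\infty$ regression is a member of $K$ that minimizes the largest error, then the second largest, and so on. When $K$ is convex it is unique and can be built by repeatedly fixing the worst errors. Otherwise it can be nonunique, and NP-hard to find even when $L_\infty$ regression is easy. We show that these failures are confined to a null set: for every closed $K$ and almost all data, the strict regression is unique and is determined by $O(n\log n)$ ordinary $L_\infty$ regressions with interval constraints. If $K$ depends only on the order of the values and the data is in general position, it is also the limit of the $L_p$ regressions. For unweighted data we find the strict ultrametric fit on $N$ points in $O(N^2)$ time when pairwise sums of data values are distinct, and the strict unimodal regression on any connected graph with $m$ edges in $O(m\log n)$ time when the values are distinct. Both problems are NP-hard if ties are allowed.

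**Keywords:** shape-constrained optimization; strict approximation; mini-max; ultrametric; unimodal regression

**AMS Classifications:** 41A52, 62G08, 68Q25, 90C47

## 1 Introduction

Regression under the supremum norm is seldom unique, since the norm ignores all but the worst errors. Rice's remedy [1] is to minimize the remaining errors in turn. For linear subspaces this gives the limit of the $L_p$ approximations [2]. Stout [3] developed the theory for isotonic regression, and Kyng, Rao and Sachdeva [4] gave a further algorithm. All of this work rests on convexity.

Many useful constraints are not convex. A function may be required to have a single peak, to be quasiconvex, or to be an ultrametric, i.e., a hierarchical clustering. Here the supremum norm has a computational advantage. An $L_\infty$ ultrametric fit can be found in quadratic time [5, 6], while the $L_1$ fit is NP-hard [7]. There are efficient $L_\infty$ methods for quasiconvex and unimodal fitting [8, 9] and for removing extrema on surfaces [10], whereas least squares quasiconvex regression uses integer programming [11]. However, the nonuniqueness is also worse. The optimal ultrametrics for one data set on $N$ points can have $(2N-3)!!/3$ different tree topologies [12]. Bernstein [13] describes the set of all of them, but one still has to choose.

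The strict regression is the natural choice, but it appears to break down. For consecutive data values 2, 0, 2, the unimodal functions 2, 1, 1 and 1, 1, 2 are equally good, and on a general graph choosing among such alternatives is NP-hard. General methods for nonconvex lexicographic optimization therefore minimize sums of the $k$ largest errors [14], which can be much harder than minimizing the largest. The analogue of $L_p$ convergence can fail on a union of two line segments [15].

Section 3 shows that, for an *arbitrary* closed constraint, uniqueness and the simple algorithm survive for almost all data. For a union of $q$ closed convex sets, perturbing each value by $O(\log nq)$ random bits suffices with high probability. For constraints depending only on order, and data in general position, the strict regression is the limit of $L_p$ regression and is computable in polynomial time iff interval feasibility is. Section 4 gives a direct algorithm for constraints defined by a closure operator, and near-linear ones for unweighted ultrametric and unimodal regression under the distinctness conditions stated above. We know of no earlier polynomial algorithm for the strict version of either problem. Section 5 shows that monotonicity, unlike uniqueness, does not extend.

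Almost everywhere uniqueness of nearest points is classical for the Euclidean norm [16], and is false for the supremum norm. Our proof varies one coordinate at a time, as in the isolation lemma [17]. It is well known that discrete lexicographic problems with distinct costs can be solved greedily. Instances close to ours are the mutex watershed [18], which produces a single partition, and the fixed-threshold scan in Algorithm B below. That observation is not enough for regression, where the values range over a continuum and equal errors are unavoidable.

## 2 Basics

Let $V$ be a set of $n$ vertices, with data $f:V\to\mathbb R$ and positive weights $w$. A *shape* is a nonempty closed set $K\subseteq\mathbb R^V$. The error of $g$ at $v$ is $\mathrm{err}_g(v)=w(v)|f(v)-g(v)|$. If the errors of $g$ are $e_1\ge\dots\ge e_n$, put
$$\sigma_k(g)=(e_1,\;e_1+e_2,\;\dots,\;e_1+\dots+e_k).$$
Such vectors are compared lexicographically unless we say otherwise. A *strict regression* minimizes $\sigma_n$ over $K$, or equivalently minimizes $(e_1,\dots,e_n)$. One exists by compactness. An *$L_p$ regression* minimizes $\sum_v\mathrm{err}_g(v)^p$ over $K$.

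A *window* is a closed bounded interval of allowed values at a vertex. A *level set* of $g$ is a nonempty set $g^{-1}(t)$, not necessarily connected. We write
$$\mu(u,v)=\frac{w(u)f(u)+w(v)f(v)}{w(u)+w(v)}.$$
The *mean* of a set $A$ is the constant minimizing the largest error on $A$. It is $\mu(u,v)$ for some $u,v\in A$, with $u\neq v$ if $f$ is not constant on $A$. Explicit time bounds count arithmetic operations and comparisons.

For $g\ne h$ let $D(g,h)$ be the set where they differ. Say that $g$ *beats* $h$ iff
$$\max_{D(g,h)}\mathrm{err}_g<\max_{D(g,h)}\mathrm{err}_h .$$
This is a version of the discrimin order [19] and of the tightness order of Sheffield and Smart [20]. A member of $K$ is *dominant* iff it beats every other member, and $f$ is *regular* iff a dominant member exists. The following facts are standard.

**Lemma 2.1** *If $g$ beats $h$ then $\sigma_n(g)<\sigma_n(h)$. Beating is transitive. If $K$ is convex then every $f$ is regular.*

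**Proof:** Let $\epsilon_1=\max_{D(g,h)}\mathrm{err}_h$. Then $g$ and $h$ have the same errors above $\epsilon_1$, and $g$ has fewer equal to it.

Suppose also that $h$ beats $z$. Let $\epsilon_2=\max_{D(h,z)}\mathrm{err}_z$ and $\epsilon=\max\{\epsilon_1,\epsilon_2\}$. On $D(g,h)\cup D(h,z)$ we have $\mathrm{err}_g<\epsilon$. Somewhere on this union $\mathrm{err}_z=\epsilon$. This is clear if $\epsilon=\epsilon_2$, and otherwise a vertex attaining $\epsilon_1$ lies outside $D(h,z)$. Thus $g$ beats $z$.

Finally, if $K$ is convex and a strict regression $g$ fails to beat some $h\neq g$ in $K$, then $(g+h)/2$ beats $g$, which is impossible. $\square$

A dominant member is therefore the unique strict regression, and we denote it by Strict. Note that a function with smaller maximum error than $g$ beats $g$.

## 3 Strict Regression for Arbitrary Shapes

### 3.1 Almost All Data Is Regular

**Theorem 3.1** *Let $K$ be any shape, let $w$ be fixed, and let the values $f(v)$ be independent random variables.*

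1. *If their distributions have no atoms then $f$ is regular with probability 1. In particular, the irregular $f$ have Lebesgue measure zero.*
2. *If $K$ is a union of $q$ closed convex sets, and no atom has mass more than $\delta$, then $f$ is regular with probability at least $1-2n^3q^2\delta$.*

The first part uses the following observation twice.

**Lemma 3.1** *A function from a subset of a Euclidean space to a linearly ordered set takes only countably many values at its local extrema.*

**Proof:** Each such value is the maximum or minimum of the function on a ball with rational center and radius. $\square$

**Proof of Theorem 3.1:** A *tie at $i\in V$* is a pair $g\neq h$ in $K$ such that $g$ is a strict regression, $i\in D=D(g,h)$, and
$$\epsilon:=\mathrm{err}_g(i)=\max_D\mathrm{err}_g=\max_D\mathrm{err}_h .$$
Necessarily $\epsilon>0$. Let $B_i$ be the set of $f$ having a tie at $i$. Nothing beats a strict regression, so the irregular $f$ form the set $\bigcup_iB_i$.

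The triples $(f,g,z)$ with $g,z\in K$ and $\sigma_n(z)<\sigma_n(g)$ form a $\sigma$-compact set, and so does its projection to $(f,g)$. Hence "$g$ is a strict regression of $f$" is a Borel condition, and $B_i$ is analytic, thus universally measurable. By Fubini's theorem it suffices to fix $f$ off $i$ and show that the values $s=f(i)$ with $f\in B_i$ are countable in case 1, and number at most $2n^2q^2$ in case 2.

Write $\sigma_k(s,z)$ to show the dependence on $s$, and let $\Phi_k(s)=\min_{z\in K}\sigma_k(s,z)$. Consider a tie at $s$. Let $k-1$ be the number of errors of $g$ exceeding $\epsilon$, and $\ell$ the number that are at least $\epsilon$. Errors exceeding $\epsilon$, of either function, occur outside $D$, so
$$\sigma_k(s,g)=\sigma_k(s,h)=\Phi_k(s).$$
We treat ties with $g(i)>s$, the others being symmetric. Since $h(i)\ne g(i)$,
$$h(i)<s\quad\text{or}\quad \mathrm{err}_h(i)<\epsilon. \tag{1}$$
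In the latter case $i$ is not among the $k$ worst vertices of $h$.

*Case 1.* Raising $s$ slightly lowers the error of $g$ at $i$. By (1), lowering $s$ slightly does not increase $\sigma_k(s,h)$. Thus $s$ is a local maximum of $\Phi_k$, and by Lemma 3.1 there are countably many possibilities for $\Phi_k(s)$. The numbers $\epsilon$ and $c_v=\max\{\mathrm{err}_g(v),\epsilon\}$ are among the $k$ largest errors of $g$. So there are countably many possibilities for $\epsilon$, and for the set
$$K_c=\{z\in K:\mathrm{err}_z(v)\le c_v\text{ for all }v\ne i\}.$$

Now $g$ is a local minimum of $z\mapsto z(i)$ on $K_c$. Indeed, if $z\in K_c$ is close enough to $g$ and $z(i)<g(i)$, then $z$ has the same $\ell$ worst vertices as $g$, no larger error at any of them, and a smaller error at $i$. This contradicts the choice of $g$. By Lemma 3.1 again there are countably many possibilities for $g(i)$, and hence for $s=g(i)-\epsilon/w(i)$.

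*Case 2.* Classify the ties by $k$, $\ell$, a convex piece containing $g$, and one containing $h$. Counting both signs of $g(i)-s$, there are at most $2n^2q^2$ classes. Suppose that ties $(g,h)$ at $s$ and $(g',h')$ at $s'>s$ are in the same class. We use the fact that each entry of $\sigma_k(s,z)$ is jointly convex in $(s,z)$.

For small $\lambda>0$ let $z=(1-\lambda)h+\lambda h'\in K$. By (1) and convexity, entry by entry,
$$\sigma_k(s,z)\le\sigma_k\big((1-\lambda)s+\lambda s',z\big)\le(1-\lambda)\Phi_k(s)+\lambda\Phi_k(s').$$
Since $\Phi_k(s)\le\sigma_k(s,z)$, it follows that $\Phi_k(s)\le\Phi_k(s')$. The $k$th through $\ell$th errors of $g$ are equal, as are those of $g'$, so also $\Phi_\ell(s)\le\Phi_\ell(s')$.

Next let $z'=(1-\lambda)g'+\lambda g\in K$. For small $\lambda$ we have $z'(i)>s'$, and $i$ is among the $\ell$ worst vertices of $z'$. So, entry by entry,
$$\sigma_\ell(s',z')\le\sigma_\ell\big((1-\lambda)s'+\lambda s,z'\big)\le(1-\lambda)\Phi_\ell(s')+\lambda\Phi_\ell(s),$$
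and the first inequality is strict in the last entry. Hence $\sigma_\ell(s',z')<\Phi_\ell(s')$, a contradiction. Each class therefore occurs for at most one $s$. $\square$

For example, if $K$ is described by linear inequalities with $b$ binary and any number of real auxiliary variables, then $q\le 2^b$. An arbitrarily small perturbation using $O(b+\log n)$ random bits per value makes any data regular with high probability.

### 3.2 Finding the Regression

A *window problem* specifies a set $U$ and windows at the vertices outside $U$. It asks for a member of $K$ through those windows with the least maximum error on $U$. Algorithm A adapts the algorithm of the same name in [3].

```
U = V                      {R is defined on V − U}
while U is nonempty
    h = a member of K, equal to R off U, with least maximum error ε on U
    list U as v_1, ..., v_|U|
    by binary search, find the least j ≥ 1 for which some member of K
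        equals R off U, has error ≤ ε at v_1, ..., v_j,
        and has error < ε on the rest of U
    R(v_j) = h(v_j);  remove v_j from U
end while
```
Algorithm A: Strict Regression R for an Arbitrary Shape

**Theorem 3.2** *For any shape and any regular $f$, Algorithm A determines Strict by solving at most $n(1+\lceil\log_2n\rceil)$ window problems.*

**Proof:** Let $g$ be dominant, and assume inductively that $R=g$ off $U$. The maximum error of $g$ on $U$ is $\epsilon$, since otherwise $h$ would beat it. Let $T$ be the nonempty set of vertices of $U$ where it is attained.

Let $z\in K$ equal $R$ off $U$ and have errors at most $\epsilon$ on $U$. Either $z=g$ or $g$ beats $z$, and in both cases $z=g$ on $T$. So the test for $j$ succeeds iff $T\subseteq\{v_1,\dots,v_j\}$. The least such $j$ has $v_j\in T$, and then $h(v_j)=g(v_j)$. Each test with $j<|U|$ is one window problem. $\square$

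### 3.3 Ordinal Shapes

A shape is *ordinal* iff $\phi\circ g\in K$ whenever $g\in K$ and $\phi:\mathbb R\to\mathbb R$ is nondecreasing. Isotonic, unimodal, quasiconvex and ultrametric functions are examples, as are functions with a bounded number of steps. Here the exceptional data can be described independently of $K$. Say that $(f,w)$ is in *general position* iff

- (G1) the numbers $\mu(u,v)$ are distinct for distinct unordered pairs, allowing $u=v$; and
- (G2) the numbers $w(x)|f(x)-\mu(u,v)|$, for $x\in V$ and unordered pairs with $u\ne v$, are distinct, except that $x=u$ and $x=v$ give the same number.

For fixed $w$ this excludes $O(n^6)$ hyperplanes. None of the excluded equations is an identity, since the support and sign pattern of the linear form $f(x)-\mu(u,v)$, even after negation, determine the pair and, when $x$ is outside the pair, also $x$.

**Theorem 3.3** *If $K$ is ordinal and $(f,w)$ is in general position then $f$ is regular. Further, any choice of $L_p$ regressions converges to Strict as $p\to\infty$, and has the same level sets as Strict for all large $p$.*

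**Proof:** $K$ is the union of the finitely many closed convex cones $\{\phi\circ z:\phi\text{ nondecreasing}\}$, $z\in K$. By Lemma 2.1 each cone has a dominant member, which we call a candidate. On each level set a candidate equals the mean, since otherwise moving that level set slightly toward its mean would beat it.

Suppose that neither of two distinct candidates $g,h$ beats the other. Then $\mathrm{err}_g(x)=\mathrm{err}_h(y)>0$ for some $x,y\in D(g,h)$. We have $g(x)=\mu(u,v)$ for distinct $u,v$ in the level set of $g$ containing $x$, and similarly for $h(y)$. By (G2) the two pairs coincide, and either $x=y$ or $\{x,y\}=\{u,v\}$. In both cases $g(x)=h(x)$, a contradiction. So beating linearly orders the candidates, and by transitivity the best one, $g$, is dominant in $K$.

Now take $L_p$ regressions $h_p$ along any sequence $p\to\infty$, and pass to a subsequence on which their level sets are the same. The value of $h_p$ on a level set $A$ can be moved freely in a small interval, so it is the constant minimizing the $L_p$ error on $A$. This tends to the mean of $A$. By (G1), disjoint sets have different means. Thus $h_p$ converges to some $h\in K$ with the same level sets.

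Define $\phi_p(h(v))=h_p(v)$, and let $\phi_p$ fix the values of $g$ that are not values of $h$. On this finite set $\phi_p$ tends to the identity, so for large $p$ it is increasing and $g_p=\phi_p\circ g\in K$. Suppose $h\ne g$. Off $D(g,h)$ we have $g_p=h_p$. On $D(g,h)$ the largest error of $g_p$ has a strictly smaller limit than that of $h_p$. So for large $p$ the $L_p$ error of $g_p$ is smaller, a contradiction. Every sequence thus has a subsequence that converges to $g$ and has its level sets. $\square$

The *window test* asks whether some member of $K$ fits through given windows at all vertices.

**Theorem 3.4** *For any family of ordinal shapes, finding Strict for rational weighted data in general position is polynomial-time Turing equivalent to the window test.*

**Proof:** The answer to a window test depends only on the weak ordering of the endpoints. Hence the optimal error in a window problem is 0 or one of the $O(n^2)$ values at which two endpoints cross, and it can be found by binary search. In Algorithm A, $h(v_j)=f(v_j)\pm\epsilon/w(v_j)$, and one more test determines the sign. All fixed values are of the form $\mu(u,v)$, so all numbers have polynomial length.

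Conversely, given windows, replace their endpoints by their ranks. Let $1/w(v)$ be $1/4$ plus half the length of the window at $v$, and let $f(v)$ be within $1/12$ of its center. General position can be reached by adding $(\eta,\eta^2,\dots,\eta^n)$ to the centers, since each hyperplane excludes at most $n$ values of $\eta$. A function through the windows has error at most 1. A function with error at most 1 is within $1/3$ of the windows, so rounding it to the nearest integer gives a member of $K$ through them. Thus the maximum error of Strict decides the test. $\square$

## 4 More Efficient Algorithms

### 4.1 Closure Shapes

Let $\mathrm{cl}$ be a closure operator on $V$ with $\mathrm{cl}(\emptyset)=\emptyset$. Its *closure shape* is the ordinal shape consisting of those $g$ for which every set $\{g\le t\}$ is closed. Then the sets $\{g<t\}$ are closed as well. Closing under predecessors in a DAG gives the isotonic functions. For points in Euclidean space, closing under convex hulls gives the restrictions of quasiconvex functions.

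Let $d_t(v)=w(v)(f(v)-t)$, and note that $d_t(u)+d_t(v)$ has the sign of $\mu(u,v)-t$. The following certificate replaces the level set conditions of [3, Proposition 3.1].

**Proposition 4.1** *Let $K$ be a closure shape and $g\in K$. Suppose that for every $v$, writing $t=g(v)$ and $\epsilon=\mathrm{err}_g(v)$:*

1. *If $f(v)>t$, then $v\in\mathrm{cl}(A)$ for a set $A$ on which $g\le t$ and $d_t\le-\epsilon$.*
2. *If $f(v)<t$, then $x\in\mathrm{cl}(A\cup\{v\})$ for a vertex $x$ with $g(x)\ge t$ and $d_t(x)\ge\epsilon$, and a set $A$ on which $g<t$ and $d_t\le-\epsilon$.*

*Then no member of $K$ beats $g$. If in 2) one can always take $d_t<-\epsilon$ on $A$, then $g$ is dominant.*

**Proof:** Let $h\ne g$ be in $K$, and let $v$ maximize $\mathrm{err}_g$ on $D=D(g,h)$. For the first claim suppose that $\mathrm{err}_h<\epsilon$ on $D$, and for the second that $\mathrm{err}_h\le\epsilon$ on $D$. Either way $\epsilon>0$, and $h(v)$ lies strictly on the same side of $t$ as $f(v)$.

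If $f(v)>t$ then $v$ is outside the closed set $\{h\le t\}$, so some $a\in A$ has $h(a)>t\ge g(a)$. Then $a\in D$ and $\mathrm{err}_h(a)>-d_t(a)\ge\epsilon$, a contradiction.

If $f(v)<t$ then $h<t$ on $A$. Otherwise some $a\in A\cap D$ has $\mathrm{err}_h(a)\ge-d_t(a)$, which contradicts the supposition in each claim. The closed set $\{h<t\}$ therefore contains $A\cup\{v\}$, and hence $x$. Then $x\in D$ and $\mathrm{err}_h(x)>d_t(x)\ge\epsilon$, again a contradiction. $\square$

For a closed set $S$ and $x\in S$, let
$$\tau_S(x)=\min\big\{t: x\in\mathrm{cl}\{a\in S:\mu(a,x)\le t\}\big\}.$$
Taking $a=x$ shows that $\tau_S(x)\le f(x)$. Algorithm B removes level sets from the top down. Each iteration of its while-loop is called a *pass*.

```
S = V
while S is nonempty
    t = max{τ_S(x) : x ∈ S};  C = ∅
    for v ∈ S, in increasing order of d_t(v), ties broken arbitrarily
        C' = cl(C ∪ {v})
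        if μ(v,x) < t for all x ∈ C' − C then accept v and set C = C'
        else reject v
    end for
    g = t on S − C;  S = C
end while
```
Algorithm B: Regression g for a Closure Shape

**Theorem 4.1** *For any closure shape and any $(f,w)$, Algorithm B uses $O(n^2\log n)$ evaluations of $\mathrm{cl}$ and returns a member of $K$ that no member beats. It therefore returns Strict whenever $f$ is regular. If the weights are equal and the values of $f$ are distinct, then $f$ is regular.*

**Proof:** Consider one pass. Always $C\subseteq S$, since $S$ is closed. If $x$ enters $C$ when $v$ is accepted, then $x$ is in the closure of the vertices accepted so far. Each such vertex $a$ has $d_t(a)\le d_t(v)$, so $\mu(a,x)<t$. Hence at the end of the pass $\tau_C(x)<t$ for all $x\in C$. It follows that $C\ne S$ and that $t$ strictly decreases from pass to pass. So $S=\{g\le t\}$ and $C=\{g<t\}$, and $g\in K$.

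Suppose $v$ is rejected because of $x$. Every later $v'$ also has $\mu(v',x)\ge t$, so $x$ never enters $C$. Neither does $v$, since it would bring $x$ with it. Thus the final $S-C$ is exactly the set of rejected vertices.

Condition 1) of Proposition 4.1 holds because $\tau_S(v)\le t$. For 2), take the $x$ that caused $v$ to be rejected, and let $A$ be the vertices accepted before $v$. With equal weights and distinct values, $d_t<d_t(v)=-\epsilon$ on $A$.

There are at most $n$ passes, and each $\tau_S(x)$ is found by binary search. $\square$

Membership in a convex hull is a linear program. So the strict quasiconvex regression can be found in polynomial time in any dimension, for unweighted data with distinct values or weighted data in general position.

### 4.2 Ultrametrics

Here $V$ is the set of $n$ observed pairs among $N$ points, viewed as the edges of a connected graph. Let $\mathrm{cl}(A)$ be the set of edges whose ends are joined by a path in $A$. The closure shape consists of the restrictions of ultrametrics to $V$. As in [13] we allow values of either sign, though positive data gives a positive fit.

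Like the $L_\infty$ algorithm of Farach, Kannan and Warnow [5], Algorithm C charges each pair to an edge of a minimum spanning tree. The difference is that a pair is ignored once its ends have been separated.

```
T = the minimum spanning tree for f, with all edges unlabeled
for each x ∈ V
    P(x) = the path in T joining the ends of x
    b(x) = the edge of P(x) with largest f;  ν(x) = (f(x) + f(b(x)))/2
end for
for x ∈ V, in decreasing order of ν(x)
    if no edge of P(x) is labeled then label b(x) with ν(x)   {x is its witness}
end for
g(x) = the largest label on P(x), for each x ∈ V
```
Algorithm C: Strict Ultrametric g for Unweighted Data

**Theorem 4.2** *For unweighted data satisfying (G1), Algorithm C determines the strict ultrametric regression in $O(n\log n)$ time. If all pairs are observed, it can be determined in $O(N^2)$ time.*

**Proof:** Every tree edge is labeled, at the latest when it is itself scanned, so $g$ is the restriction of an ultrametric. By (G1) the numbers $\nu(x)$ are distinct, and labels are given in decreasing order. Hence $g(x)\ge\nu(x)$ for all $x$. If $x$ is the witness of $e$, then $g(x)=g(e)=\nu(x)$ and the other edges of $P(x)$ have smaller labels.

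We check Proposition 4.1 at $v$, with $t=g(v)$. If $f(v)>t$, take $A=P(v)$. For $a\in A$ we have $g(a)\le t$ and $f(a)+f(v)\le2\nu(v)\le2t$, as required.

If $f(v)<t$, let $e$ be the unique edge of $P(v)$ with label $t$, let $x$ be its witness, and take $A=(P(v)\cup P(x))-\{e\}$. The closure of $A\cup\{v\}$ contains $e$, and hence $x$. On $A$ we have $g<t$. Also $f<f(v)$ on $A$: the edges of $P(v)$ other than $v$ are smaller than $v$, and those of $P(x)-\{e\}$ are smaller than $f(e)\le f(v)$. Finally $g(x)=t$ and $f(x)-t=t-f(e)\ge t-f(v)$. So $g$ is dominant.

Apart from sorting and finding $T$, the algorithm makes $O(n)$ label updates and path maximum queries. These take $O(\log n)$ amortized time each with dynamic trees [21].

For complete data, find $T$ in $O(N^2)$ time by Prim's algorithm. The label of $e$ is the largest $\nu(x)$ such that $b(x)=e$ and all other edges of $P(x)$ have labels below $\nu(x)$. Indeed the witness qualifies, and a qualifying pair with larger $\nu$ would have labeled $e$ earlier. So add the tree edges in increasing order of $f$. When $e=yy'$ joins components $Y\ni y$ and $Y'\ni y'$, the pairs with $b(x)=e$ are the $x=uu'$ in $Y\times Y'$. The largest other label on $P(x)$ is $\max\{g(uy),g(y'u')\}$, which is already known, with $g(yy)=g(y'y')=-\infty$. Each pair thus takes constant time. $\square$

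In particular, for such data every cluster of the strict ultrametric spans a subtree of the minimum spanning tree.

### 4.3 Unimodal Regression on General Graphs

Let $G$ be a connected graph on $V$ with $m$ edges. A function $g$ is *unimodal* iff every nonempty set $\{g>t\}$ induces a connected subgraph. The unimodal functions attaining their maximum at $r$ form a closure shape $K_r$, in which $\mathrm{cl}(A)$ is the set of vertices not reachable from $r$ in $G-A$.

**Theorem 4.3** *For unweighted data with distinct values on any connected graph, the strict unimodal regression is unique and can be determined in $O(m\log n)$ time.*

**Proof:** Let $r$ maximize $f$. Suppose $h\notin K_r$ is unimodal, and let $y=h(r)$. Put $h'=\min\{h,y\}$, except that $h'(r)=\max\{y,f(r)\}$. Then $h'\in K_r$. At a changed vertex $v$ the error falls, unless $v\neq r$ and $f(v)>y$. In that case $r$ is also changed, and the new error at $v$ is less than the old error at $r$. So $h'$ beats $h$. By Theorem 4.1 and transitivity, it suffices to simulate Algorithm B on $K_r$. Its first pass has $t=f(r)$ and rejects only $r$.

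*The next rejection.* Let $W$ be the set of vertices rejected so far, in all passes. For $v\notin W$ let $G_v$ be the subgraph induced by $W\cup\{f\ge f(v)\}$. Define:

- $\gamma(x)$, for $x\notin W$, is the $v\notin W$ of largest value such that $x$ is connected to $W$ in $G_v$.
- $\kappa(v)=\max\{\mu(v,x):\gamma(x)=v\}$, or $-\infty$ if there is no such $x$.
- $\beta$ is the $v\notin W$ of largest value such that $W$ lies in one component of $G_v$. It is defined only when $W$ is disconnected.

We claim that the next vertex rejected in the current pass is the one of least value among $\beta$ and the $v$ with $\kappa(v)\ge t$. Rejections do not alter $C$, so until the next one the pass is a scan of $V-W$ that accepts everything. At $v$, the sets $C$ and $C'$ are the complements of the component of $r$ in $G_v$ and in $G_v-v$, respectively. If $\beta$ is undefined or $f(v)<f(\beta)$, both components contain $W$. Then $C'-C=\{x:\gamma(x)=v\}$, and $v$ is rejected iff $\kappa(v)\ge t$. If $v=\beta$ then $C'$ meets $W$. The proof of Theorem 4.1 shows that $C$ never meets $W$, so $\beta$ is rejected. This proves the claim.

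If there is no such vertex then the pass ends and $W$ is connected. For $S=V-W$ we then have $\tau_S(x)=\mu(\gamma(x),x)$, so the next pass has $t=\max\kappa$. It remains to maintain $\kappa$ and $\beta$ as $W$ grows.

*Maintaining $\kappa$.* Let $Q_v$ be the component of $v$ in the subgraph induced by $\{f\ge f(v)\}$. Under inclusion these sets form the usual merge tree, which is built once by sorting and union-find. Mark $v$ when $Q_v$ contains a vertex in or adjacent to $W$. Marks are permanent and closed under taking ancestors, so marking takes $O(m)$ time in all.

The vertex $\gamma(x)$ is the nearest marked ancestor of $x$, allowing $x$ itself. That ancestor is not in $W$, since admitting a vertex that is already present cannot create a connection. So for a marked $v\notin W$, the set $\{x:\gamma(x)=v\}$ consists of $v$ and the sets $Q_c$ of its unmarked children. Presort the children of each node by $\max_{Q_c}f$. Then there are $O(n)$ updates to $\kappa$, each taking constant amortized time to compute. A balanced tree ordered by $f$, storing subtree maxima of $\kappa$, supports the updates and both searches in $O(\log n)$ time.

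*Maintaining $\beta$.* Give each edge the smaller of the values at its ends, treating the vertices of $W$ as having value $+\infty$, and break ties by a fixed order on the edges. Let $T_1$ be the maximum spanning tree. Let $T_2$ be the maximum spanning tree after adding still heavier edges from $r$ to the rest of $W$.

Run Kruskal's algorithm on both graphs. As the original edges are scanned, the components in the second run are those of the first, with all components meeting $W$ merged. So $T_1-T_2$ consists of the edges of $T_1$ that join two components which both meet $W$. Hence $\beta$ is defined iff $T_1-T_2$ has an edge of finite weight, and then its least weight is $f(\beta)$.

Adding $v$ to $W$ raises at most $\deg v$ weights and inserts one edge. Each of these changes each tree by at most one exchange, found in $O(\log n)$ amortized time with dynamic trees [21]. Keeping $T_1-T_2$ in a heap, the total time is $O(m\log n)$. $\square$

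### 4.4 Ties and Finite $p$

Routine reductions show that the hypotheses on the data cannot be dropped, and that the limit $p\to\infty$ is essential.

**Proposition 4.2** *For unweighted data with repeated values, finding a strict ultrametric or strict unimodal regression is NP-hard. For each fixed integer $p\ge1$, unweighted $L_p$ unimodal regression is NP-hard even in general position.*

**Proof:** It is NP-hard to partition a graph $H$ into cliques while cutting the fewest edges [22]. We may assume $H$ is connected and not complete. Let $f$ be 1 on its edges and 3 on its nonedges. An ultrametric $g$ with error at most 1 is at most 2 on the edges, hence everywhere, so it equals 2 on the nonedges. The classes of the relation $g<2$ are therefore cliques, and every nonedge and cut edge has error 1. Conversely, any partition into cliques is realized with no other errors. So a strict regression gives an optimal partition.

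For unimodal regression use the unit weight Steiner tree problem [23], on a connected graph with $n_0$ vertices and at least two terminals. By subdividing edges, assume that no terminals are adjacent. Let $f$ be 2 on the terminals and 0 elsewhere. If $g$ has error at most 1, then $\{g\ge1\}$ is connected and contains the terminals, while $\{g>1\}$ has at most one vertex. So at least $|\{g\ge1\}|-1$ errors equal 1. Any connected set $X$ containing the terminals is realized with $|X|-1$ such errors and no others. So a strict regression gives a smallest $X$.

For $L_p$, let $k$ be the least number of nonterminals in such an $X$, and let $\delta=1/(2pn_0)$. Attach $n_0/\delta^p$ new leaves to each terminal. Let $f$ be 1 on the terminals and new leaves, and 0 elsewhere. The optimal cost is at most $k<n_0$. At that cost every terminal has a new leaf in the connected set $\{g\ge1-\delta\}$. This set therefore contains all terminals and at least $k$ original nonterminals, so the cost is at least $k(1-\delta)^p\ge k-1/2$. Thus the optimum determines $k$. It still does after a sufficiently small perturbation to general position, since distance to a set is Lipschitz. $\square$

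## 5 Properties of Regression Mappings

A *regression mapping* $R$ assigns to each unweighted $f$ an $L_\infty$ regression in $K$. It is *monotonic* iff $f\le f'$ implies $Rf\le Rf'$, pointwise. Monotonicity is one of the main virtues of the strict isotonic regression [3]. The general Strict lacks it, but so does every alternative.

**Proposition 5.1** *An ordinal shape has a monotonic regression mapping iff it is the set of isotonic functions for some preorder.*

**Proof:** For a preorder, the classical mapping $Rf(v)=\frac12(\max_{u\preceq v}f(u)+\min_{u\succeq v}f(u))$ is monotonic.

Conversely, let $R$ be monotonic, and let $\mathcal U$ be the family of sets whose indicator functions are in $K$. Note that $R$ fixes every member of $K$. For $A,B\in\mathcal U$ let $f=1_{A\cup B}$. Monotonicity gives $Rf\ge1$ on $A\cup B$. The constant $1/2$ has error $1/2$, so $Rf\le1/2$ elsewhere. Thresholding $Rf$ shows that $A\cup B\in\mathcal U$, and symmetrically $A\cap B\in\mathcal U$. So $\mathcal U$, which contains $\emptyset$ and $V$, is the family of upper sets of a preorder, and every member of $K$ is isotonic for it.

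Now let $f$ be isotonic and $v\in V$. The function equal to $f(v)$ on $\{f\ge f(v)\}$ and to $\min f$ elsewhere is in $K$ and lies below $f$. Thus $Rf(v)\ge f(v)$. Symmetrically $Rf(v)\le f(v)$, so $f=Rf\in K$. $\square$

## 6 Final Remarks

In the theory of strict regression, convexity is what makes *every* data set regular. Without it almost every data set is still regular, and for such data the strict regression costs only $O(n\log n)$ window problems. The proof of Theorem 3.1 uses nothing about $K$ except that it is closed.

The exceptional set does matter. Strict can jump across it, as the data 2, 0, 2 shows, and rounded measurements often lie in it. Perturbing such data gives the exact strict regression of the perturbed values, which need not be close to a strict regression of the original ones. For closure shapes Algorithm B can instead be run on the tied data, and still returns an $L_\infty$ regression that nothing beats.

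The near-linear bounds are for unweighted data. For weighted data in general position, Theorem 4.1 gives polynomial time for ultrametrics, and for unimodal regression by trying each mode. We do not know whether near-linear time is possible there, since the scanning order in Algorithm B then changes with $t$.
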